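# HOW FAR APART CAN A POOLING LAYER KEEP TWO CENTERED IMAGES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global pooling in a randomly initialized convolutional network pushes the features of different images toward a common direction. We ask how much of this contraction is unavoidable when the images have zero mean. For a wide layer, we determine the smallest possible cosine similarity up to absolute constants, for every kernel size $k\ge2$, every image size $d$, and every pooling rule given by a symmetric norm. For max pooling it has order $(k/d)^{6/5}$, and for $\ell_p$ pooling the exponent is $6(p-1)/(5p-2)$. At a fixed kernel size, only rules comparable to average pooling keep the similarity away from zero as the image grows. For average pooling, and for every rule when $k=d$, we prove the sharp bound $2/\pi$ and find all cases of equality.

## 1 INTRODUCTION

A wide random fully connected ReLU layer sends two inputs of cosine similarity $t$ to features of similarity $\hat r(t)\ge t$, where $\hat r$ is the arccosine kernel (Cho & Saul, 2009). For a convolutional layer the output similarity depends on the images. Nachum et al. (2022) found the tight bounds $\max(t,0)$ and $(1+t)/2$ for it.

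Anonymous (n.d.) observed that global pooling contracts angles much more than the activation does. That paper describes the contraction by max pooling as independent of the data, and it leaves the general behavior of average pooling open. It also reports that the centering of the inputs strongly affects the measured angles.

This suggests an extremal question: **what is the largest angle between the pooled features of two centered images?** Without centering the answer is $90^\circ$, attained by the constant images $\mathbf 1$ and $-\mathbf 1$. With centering, the answer measures the contraction that the layer imposes on all data.

### 1.1 CONTRIBUTION

We call the smallest similarity between pooled features of centered images the *floor* of the layer.

1. We give a formula for the floor of every symmetric pooling norm, up to absolute constants (Theorem 4.1).
2. We deduce that max pooling has the lowest floor in order of magnitude, namely $(k/d)^{6/5}$ (Corollary 4.2).
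3. We show that, at a fixed kernel size, average pooling is essentially the only rule whose floor does not vanish on large images (Corollary 4.3). In the worst case, the roles of the two poolings are therefore the reverse of those reported by Anonymous (n.d.).
4. We prove the sharp bound $2/\pi$ for average pooling and for full-size kernels (Theorem 4.4), using a covariance inequality for support functions (Proposition 4.5).

### 1.2 RELATED WORK

The closest works are Nachum et al. (2022), whose bounds concern a layer without pooling, and Anonymous (n.d.). Corollary 4.3 of the latter asserts that the max-pooled similarity of any two images tends to 1 as the pooling window grows. Section 3 shows that this needs further hypotheses.

Rules between average and max pooling were studied by Boureau et al. (2010) and Lee et al. (2016). Saxe et al. (2011) identified the inputs that most excite a random convolution with square pooling. Bruna et al. (2014) and Cahill et al. (2022) proved Lipschitz bounds for pooled representations. We have not found earlier work on the floor.

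Two steps of our proofs use classical ideas. The lower bound ends with an inequality of Nash type (Nash, 1958), proved by local averaging as in Coulhon & Saloff-Coste (1993). Proposition 4.5 uses Gaussian interpolation, and its lower bound is due to Hu (1997). Its upper bound implies a moment comparison. For symmetric bodies, that comparison is a known consequence of the S-inequality of Latała & Oleszkiewicz (1999), observed by Szarek. In the plane it follows from Harrell & Henrot (2010).

### 1.3 NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal D$, $Q$ | The pixel grid $(\mathbb Z/d\mathbb Z)^2$ and the kernel grid $\{0,\dots,k-1\}^2$ |
| $[k,d]$ | The integers from $k$ to $d$ |
| $\mathrm{Ave}$ | The average over $\mathcal D$ |
| $\lVert\cdot\rVert$ | The Euclidean norm |
| $r(t)$ | $\max(t,0)$, applied entrywise |
| $\hat r(t)$ | $(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$ |
| $c$, $C$ | Positive absolute constants, which may change between lines |
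| $a\asymp b$ | $cb\le a\le Cb$ |

The function $\hat r$ is convex and increasing on $[-1,1]$, with $\hat r(-1)=0$ and $\hat r(0)=1/\pi$. For unit vectors $u,v$ and a standard Gaussian vector $W$, the formula of Cho & Saul (2009) reads
$$\mathbb E\,r(\langle W,u\rangle)\,r(\langle W,v\rangle)=\tfrac12\hat r(\langle u,v\rangle).\tag{1}$$

## 2 THE PROBLEM SETTING

Let $2\le k\le d$. An image is a nonzero $x\in\mathbb R^{\mathcal D}$. It is **centered** if $\mathrm{Ave}(x)=0$. More generally, for $0\le\eta<1$, it is **$\eta$-balanced** if $|\mathrm{Ave}(x)|\le\eta\,\mathrm{Ave}|x|$.

The patches of $x$ are $\alpha_i=(x_{i+a})_{a\in Q}$. A kernel $w\in\mathbb R^Q$ acts by $(w*x)_i=\langle w,\alpha_i\rangle$. The padding is thus cyclic, as in Nachum et al. (2022).

A **pooling norm** is a norm $\mathcal P$ on $\mathbb R^{\mathcal D}$ with $\mathcal P(\mathbf 1)=1$ that is invariant under permutations and sign changes of the entries. Average and max pooling correspond to $\mathrm{Ave}|f|$ and $\max|f|$. By convexity and invariance,
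$$|f|\le|g|\ \Longrightarrow\ \mathcal P(f)\le\mathcal P(g),\qquad \mathrm{Ave}|f|\le\mathcal P(f)\le\max|f|.\tag{2}$$

One output channel computes
$$h_x(w)=\mathcal P(r(w*x)).$$
This function is nonnegative, convex and positively homogeneous. It is therefore the support function $w\mapsto\max_{v\in K}\langle w,v\rangle$ of a compact convex set $K$ containing the origin.

The **pooled feature** is $(h_x(W^1),\dots,h_x(W^m))$, where the $W^j$ are independent standard Gaussian kernels. As $m\to\infty$, the cosine similarity of two pooled features converges almost surely to
$$\bar\rho(x,y)=\frac{\mathbb E\,h_x(W)h_y(W)}{\sqrt{\mathbb E\,h_x(W)^2\ \mathbb E\,h_y(W)^2}}.$$
The **floor** is $\rho_*=\inf\{\bar\rho(x,y):x,y\text{ centered}\}$.

## 3 EVIDENCE FROM EXAMPLES

### 3.1 WHICH IMAGES RESIST POOLING?

**Stripes.** Let $d$ be even. We call $(-1)^{i_1}$, $(-1)^{i_2}$ and $(-1)^{i_1+i_2}$ the three *sign patterns*. If $x$ is one of them, then $w*x=\langle w,\alpha_0\rangle x$. Hence $h_x(w)$ is a constant multiple of $|\langle w,\alpha_0\rangle|$ for every pooling norm. By (1), two patterns whose patches at the origin have cosine $t$ satisfy
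$$\bar\rho=\hat r(t)+\hat r(-t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).\tag{3}$$
For horizontal and vertical stripes, $t=0$ when $k$ is even and $t=k^{-2}$ when $k$ is odd. With $k=3$, their max-pooled similarity is about $0.641$ at every even image size.

**One bright pixel.** Allow $k=1$ for a moment. Let $x$ equal $d^2-1$ at one pixel and $-1$ elsewhere. Max pooling gives $h_x(w)=(d^2-1)r(w)+r(-w)$, so $\bar\rho(x,-x)\sim2/d^2$. This does not carry over to $k\ge2$, because the bright pixel then appears at different positions in several patches.

**A soft spot.** To keep the large patches nearly parallel, spread the bright pixel over a distance $R\gg k$. A wider spot aligns the patches better, but it needs a darker background to stay centered. The next section shows that this trade-off determines the floor.

## 4 THEORETICAL ANALYSIS OF THE FLOOR

Let $B_R$ be an $R\times R$ square of pixels, and put
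$$\psi(R)=\frac{\mathrm{Ave}(\mathbf 1_{B_R})}{\mathcal P(\mathbf 1_{B_R})},\qquad \Lambda=\min_{R\in[k,d]}\Big\{\Big(\frac kR\Big)^3+\psi(R)\Big\}.$$
By (2), $(R/d)^2\le\psi(R)\le1$. In particular $\Lambda\le2$.

**Theorem 4.1.** *Let $2\le k\le d$ and let $\mathcal P$ be any pooling norm.*

*(i) If $x$ is $\eta$-balanced and $y$ is any image, then $\bar\rho(x,y)\ge c\,\hat r(-\eta)\,\Lambda$.*

*(ii) There is a centered image $x$ with $\bar\rho(x,-x)\le C\Lambda$.*

*Consequently $\rho_*\asymp\Lambda$, with constants independent of $k$, $d$ and $\mathcal P$.*

The order of the floor can thus be read from the response of the pooling rule to white squares. The cube has a simple origin. Two opposite cones of patches, each of width $\varepsilon$, are activated together with probability of order $\varepsilon$, and both responses are then of order $\varepsilon$. The main work is to show that no other configuration does better.

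**Corollary 4.2.** *The floors of the usual pooling rules have the following orders, uniformly in all parameters.*

| Pooling | Order of $\rho_*$ |
|---|---|
| Max | $(k/d)^{6/5}$ |
| $\ell_p$, $1\le p<\infty$ | $(k/d)^{6(p-1)/(5p-2)}$ |
| Mean of the $j$ largest entries | $(k/d)^{6/5}+j/d^2$ |
| $\lambda\max+(1-\lambda)\mathrm{Ave}$, $0<\lambda\le1$ | $\min\{1,(k^2/(\lambda d^2))^{3/5}\}$ |

*Every pooling norm satisfies $\rho_*\ge c(k/d)^{6/5}$.*

The last row shows that a weight $\lambda\gg k^2/d^2$ on the maximum already sends the floor to zero. The next corollary extends this observation to all rules.

**Corollary 4.3.** *Let $\kappa=\max_{f\ne0}\mathcal P(f)/\mathrm{Ave}|f|$. Then*
$$c/\kappa\le\rho_*\le C(k^2/\kappa)^{3/5}.$$
*Hence, for fixed $k$ and $d\to\infty$, the floor stays bounded away from zero if and only if $\mathcal P$ stays within a constant factor of average pooling.*

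In two cases we can identify the constant.

**Theorem 4.4.** *Suppose that $\mathcal P$ is average pooling, or that $k=d$ and $\mathcal P$ is any pooling norm. Then all centered images satisfy*
$$\bar\rho(x,y)\ge2/\pi.$$
*Equality holds exactly when $d$ and $k$ are even and $x,y$ are multiples of two different sign patterns.*

The pooled angle is then at most $\arccos(2/\pi)\approx50.5^\circ$. For max pooling $h_x$ need not be even, so the proof requires an inequality that does not assume symmetry.

**Proposition 4.5.** *Let $h,g$ be the support functions of compact convex sets $K,L\subset\mathbb R^n$, evaluated at a standard Gaussian vector $W$. Put $s_K=\mathbb E[Wh]$ and $s_L=\mathbb E[Wg]$. Then*
$$0\le\mathrm{Cov}(h,g)-\langle s_K,s_L\rangle\le\Big(\frac\pi2-1\Big)\frac{\operatorname{diam}L}{\sqrt{2\pi}}\,\mathbb Eh.$$
*In particular, if $s_K=0$ then $\mathbb Eh^2\le\frac\pi2(\mathbb Eh)^2$, with equality only if $K$ is a segment $[-v,v]$.*

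## 5 DISCUSSION AND LIMITATION

Our results concern the worst pair of images. They are consistent with the strong contraction by max pooling that Anonymous (n.d.) measures on standard datasets. Table 2 of that paper lists average-pooled similarities far below $2/\pi$, but the block images used there have nonzero mean.

Theorem 4.1(i) requires only one of the two images to be balanced. Its proof applies unchanged to vector-valued pixels satisfying $\|\mathrm{Ave}(x)\|\le\eta\,\mathrm{Ave}\|x_i\|$. It therefore covers a final convolution, ReLU and pooling block of a deep network whenever the input to that block is balanced.

We work with cyclic padding, stride one and infinitely many output channels. The constants in Theorem 4.1 are not optimized, so the theorem gives a rate and not a numerical prediction for small images. We do not determine the leading constant for max pooling, or the exact floor in Theorem 4.4 when $d$ or $k$ is odd.

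## 6 CONCLUSION

Centering and the overlap of patches together keep pooled features from being orthogonal. For average pooling the resulting similarity is at least $2/\pi$ at every image size. For max pooling the floor decays like $(k/d)^{6/5}$. One formula gives its order for all symmetric pooling norms.

## REFERENCES

Anonymous. Contraction property of pooling layer. Manuscript under double-blind review, n.d.

Y-L. Boureau, J. Ponce, and Y. LeCun. A theoretical analysis of feature pooling in visual recognition. *ICML*, 2010.

J. Bruna, A. Szlam, and Y. LeCun. Signal recovery from pooling representations. *ICML*, 2014.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana*, 9, 1993.

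E. Harrell and A. Henrot. On the maximization of a class of functionals on convex regions, and the characterization of the farthest convex set. *Mathematika*, 56, 2010.

Y. Hu. Itô-Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.*, 10:835–848, 1997.

R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27:1922–1938, 1999.

C.-Y. Lee, P. Gallagher, and Z. Tu. Generalizing pooling functions in convolutional neural networks: mixed, gated, and tree. *AISTATS*, 2016.

I. Nachum, J. Hązła, M. Gastpar, and A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. *ICLR*, 2022.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

A. Saxe, P. W. Koh, Z. Chen, M. Bhand, B. Suresh, and A. Ng. On random weights and unsupervised feature learning. *ICML*, 2011.

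## A PROOF OF THEOREM 4.1(i)

Rescale the images so that $h=h_x$ and $g=h_y$ satisfy $\mathbb Eh^2=\mathbb Eg^2=1$. Write $\rho=\mathbb E\,hg$. Since $\hat r(-\eta)\Lambda\le2$, we may assume $\rho\le10^{-6}$.

**Step 1: a distinguished kernel.** Let $v$ be a point of largest norm $\sigma_h$ in the convex set with support function $h$. Then $h$ is $\sigma_h$-Lipschitz and $h\ge r(\langle\cdot,v\rangle)$. It follows that $\sigma_h\le\sqrt2$ and $\sigma_h\le\sqrt{2\pi}\,\mathbb Eh$.

The Gaussian Poincaré inequality gives $\mathrm{Var}(h)\le\sigma_h^2$. Thus $1\le(1+2\pi)(\mathbb Eh)^2$, and $\mathbb Eh\ge1/3$. The same facts hold for $g$. By Cauchy–Schwarz,
$$\rho=\mathbb Eh\,\mathbb Eg+\mathrm{Cov}(h,g)\ge\tfrac19-\sigma_g,$$
so $\sigma_g\ge1/10$. There is therefore a unit vector $u$ such that $g(w)\ge r(-\langle w,u\rangle)/10$ for all $w$.

Write $W=Zu+V$, where $Z=\langle W,u\rangle$ is independent of $V$. Then
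$$\mathbb E\,r(-Z)h(W)\le10\rho.\tag{4}$$
Decompose the patches of $x$ as $\alpha_i=f_iu+e_i$ with $e_i\perp u$. Set $F_i=|f_i|$ and $\zeta_i=\|e_i\|$.

**Step 2: the patches are nearly parallel to $u$.** Let $\varepsilon=\mathbb Eh(V)$. Jensen's inequality gives $\varepsilon\le\mathbb Eh(W)\le1$. The Lipschitz bound gives $\mathbb E[h(W)\mid Z]\ge\varepsilon-\sqrt2|Z|$. With $\phi$ the standard normal density, (4) yields
$$10\rho\ge\int_0^{\varepsilon/\sqrt2}z(\varepsilon-\sqrt2z)\phi(z)\,dz\ge\frac{\phi(1)}{12}\varepsilon^3.$$
Hence $\varepsilon\le8\rho^{1/3}<1/12$.

We have $\mathbb E\,r((V*x)_i)=\zeta_i/\sqrt{2\pi}$. Jensen's inequality for $\mathcal P$ therefore gives
$$\tau:=\mathcal P(\zeta)\le\sqrt{2\pi}\,\varepsilon\le21\rho^{1/3}.\tag{5}$$
Moreover $h(W)\le|Z|\,\mathcal P(F)+h(V)$. Taking expectations,
$$\mathcal P(F)\ge\tfrac13-\varepsilon\ge\tfrac14.\tag{6}$$

**Step 3: balance forces $F$ to have a small average.** Let $M=\mathrm{Ave}\|\alpha_i\|$. Since $\|\alpha_i\|\ge k^{-1}\sum_{a\in Q}|x_{i+a}|$, we have $M\ge k\,\mathrm{Ave}|x|$. Consequently
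$$|\mathrm{Ave}(f)|\le\|\mathrm{Ave}(\alpha_i)\|=k|\mathrm{Ave}(x)|\le\eta M.$$
By (2), $h(W)\ge\mathrm{Ave}\,r(\langle W,\alpha_i\rangle)$. Insert this in (4), use (1), and apply Jensen's inequality to $\hat r$ with weights proportional to $\|\alpha_i\|$. Zero patches contribute nothing, and we obtain
$$20\rho\ge\mathrm{Ave}\Big[\|\alpha_i\|\,\hat r\Big(-\frac{f_i}{\|\alpha_i\|}\Big)\Big]\ge M\,\hat r\Big(-\frac{\mathrm{Ave}(f)}M\Big)\ge M\,\hat r(-\eta).$$
As $F_i\le\|\alpha_i\|$, it follows that
$$\mathrm{Ave}(F)\le20\rho/\hat r(-\eta).\tag{7}$$

**Step 4: overlap forces $F$ to vary slowly.** Write $(T_sF)_i=F_{i+s}$. Take $s=(t,0)$ or $s=(0,t)$ with $1\le t\le k/2$. Let $A=\{a\in Q:a+s\in Q\}$, where the addition is in $\mathbb Z^2$. Let $\mu$ and $\nu$ be the Euclidean norms of the restrictions of $u$ to $A$ and to $A+s$. These two sets cover $Q$, so $\max(\mu,\nu)\ge1/\sqrt2$.

For $a\in A$, the pixel $x_{i+s+a}$ belongs to both patches $\alpha_{i+s}$ and $\alpha_i$. Thus
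$$f_{i+s}u_a+(e_{i+s})_a=f_iu_{a+s}+(e_i)_{a+s}.$$
Taking Euclidean norms over $a\in A$ gives $|\mu F_{i+s}-\nu F_i|\le\zeta_{i+s}+\zeta_i$. Hence
$$\mathcal P(\mu T_sF-\nu F)\le2\tau.$$
Since $\mathcal P(T_sF)=\mathcal P(F)$, the reverse triangle inequality gives $|\mu-\nu|\,\mathcal P(F)\le2\tau$. Together these bounds give $\max(\mu,\nu)\,\mathcal P(T_sF-F)\le4\tau$, and so $\mathcal P(T_sF-F)\le6\tau$.

Now let $R\in[k,d]$. Because $\lfloor k/2\rfloor\ge k/3$, every $s\in\{0,\dots,R-1\}^2$ is a sum of at most $8R/k$ shifts of the above kind. For all such $s$,
$$\mathcal P(T_sF-F)\le48\tau R/k.\tag{8}$$

**Step 5: local averaging.** Let $\bar F$ be the mean of $T_sF$ over $s\in\{0,\dots,R-1\}^2$. It is a combination of indicators of $R\times R$ squares with coefficients $F_j/R^2$, $j\in\mathcal D$. The triangle inequality gives $\mathcal P(\bar F)\le\mathrm{Ave}(F)/\psi(R)$. By (5)–(8),
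$$\frac14\le\mathcal P(F-\bar F)+\mathcal P(\bar F)\le C\rho^{1/3}\frac Rk+\frac{20\rho}{\hat r(-\eta)\psi(R)}.$$
One of the last two terms is at least $1/8$. Therefore, for every $R\in[k,d]$,
$$\rho\ge c\,\hat r(-\eta)\min\{(k/R)^3,\psi(R)\}.\tag{9}$$

Choose the least $R\in[k,d]$ with $\psi(R)\ge(k/R)^3$. It exists because $\psi(d)=1$. The minimum in (9) is then $(k/R)^3$. If $R=k$, this equals $1\ge\Lambda/2$. If $R>k$, minimality gives
$$\Lambda\le2\big(k/(R-1)\big)^3\le16(k/R)^3.$$
In both cases (9) proves the claim. $\square$

## B PROOF OF THEOREM 4.1(ii)

Let $R$ attain the minimum defining $\Lambda$. Define
$$\xi(t)=e^{-\operatorname{dist}(t,d\mathbb Z)/R},\qquad f_i=\xi(i_1)\xi(i_2),\qquad x=f-\mathrm{Ave}(f)\mathbf 1.$$
The image $x$ is nonzero and centered. The sum of $\xi$ over a period is at most $1+2R\le3R$, and $f\ge e^{-1}$ on some $R\times R$ square. Hence
$$\delta:=\mathrm{Ave}(f)/\mathcal P(f)\le9e\,\psi(R).$$
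Put $\varepsilon=k/R$. It suffices to prove $\bar\rho(x,-x)\le C(\varepsilon^3+\delta)$. Since $\bar\rho\le1$, we may assume $\varepsilon,\delta\le1/100$.

**The response to the spot.** Fix $i\in\mathcal D$. For $0\le a<k$, write
$$\frac{\xi(i_1+a)}{\xi(i_1)}=\sum_{j=0}^ap_j,\qquad\frac{\xi(i_2+a)}{\xi(i_2)}=\sum_{l=0}^aq_l.$$
Here $p_0=q_0=1$. Both ratios are at most $e$, and their logarithms are $1/R$-Lipschitz in $a$. So $|p_j|,|q_j|\le b_j$, where $b_0=1$ and $b_j=e/R$ for $j\ge1$.

For $(j,l)\in Q$, let $S_{jl}(w)=k^{-1}\sum_{a_1\ge j,\,a_2\ge l}w_a$. Each $S_{jl}$ is a linear form of norm at most 1, and
$$(w*f)_i=kf_i\sum_{(j,l)\in Q}p_jq_lS_{jl}(w).$$
Define the seminorm
$$N(w)=\sum_{(j,l)\ne(0,0)}b_jb_l|S_{jl}(w)|,$$
which does not depend on $i$. Its coefficients sum to at most $(1+e\varepsilon)^2-1\le13\varepsilon$.

Let $u=\mathbf 1_Q/k$, and write $W=Zu+V$ with $Z=S_{00}(W)$ independent of $V$. Abbreviating $N=N(W)$, we have
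$$|(W*f)_i-kf_iZ|\le kf_iN,\qquad W*x=W*f-kZ\,\mathrm{Ave}(f)\mathbf 1.$$
By (2) and the triangle inequality, $H=h_x/(k\mathcal P(f))$ satisfies
$$r(Z-N)-\delta|Z|\le H(W)\le r(Z+N)+\delta|Z|.\tag{10}$$

**The denominator.** Minkowski's inequality gives $(\mathbb EN^2)^{1/2}\le13\varepsilon$. By (10),
$$(\mathbb EH^2)^{1/2}\ge2^{-1/2}-13\varepsilon-\delta\ge\tfrac12.$$

**The numerator.** Note that $h_{-x}(w)=h_x(-w)$. Applying (10) to $W$ and to $-W$,
$$\mathbb E\,H(W)H(-W)\le\mathbb E\big[N^2\mathbf 1_{\{|Z|\le N\}}\big]+C\delta.$$
Since $N(u)\le13\varepsilon\le1/2$, we have $N\le N(V)+|Z|/2$. On the event $|Z|\le N$, this implies $|Z|\le N\le2N(V)$. By independence and the bound $\mathbb P(|Z|\le t)\le t$,
$$\mathbb E\big[N^2\mathbf 1_{\{|Z|\le N\}}\big]\le8\,\mathbb EN(V)^3\le C\varepsilon^3.$$
The last step is Minkowski's inequality again. Hence $\bar\rho(x,-x)\le C(\varepsilon^3+\delta)$. $\square$

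## C PROOFS OF COROLLARIES 4.2 AND 4.3

For $\ell_p$ pooling, $\mathcal P(f)=(\mathrm{Ave}|f|^p)^{1/p}$ and $\psi(R)=(R/d)^\theta$ with $\theta=2-2/p$. Max pooling corresponds to $\theta=2$. The two terms defining $\Lambda$ agree at the real number
$$R_*=(k^3d^\theta)^{1/(3+\theta)},$$
which lies between $k$ and $d$. Their common value is $(k/d)^{3\theta/(3+\theta)}$. For every $R$, one of the terms is at least this value. At $R=\lceil R_*\rceil$, their sum is at most five times this value. This proves the first two rows.

For the mean of the $j$ largest entries, $\psi(R)=\max(R^2,j)/d^2\asymp(R/d)^2+j/d^2$. The third row follows from the first.

For mixed pooling, $\psi(R)\asymp\min\{1,R^2/(\lambda d^2)\}$. If $\lambda d^2\le k^2$, then $\Lambda\asymp1$. Otherwise the same balancing argument applies with $R_*=(k^3\lambda d^2)^{1/5}$. The final assertion of Corollary 4.2 follows from $\psi(R)\ge(R/d)^2$.

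For Corollary 4.3, the definition of $\kappa$ gives $\psi(R)\ge1/\kappa$, which proves the lower bound. By the triangle inequality, the maximum defining $\kappa$ is attained at a single pixel. Thus $\kappa=d^2\mathcal P(\mathbf 1_{B_1})\le d^2$, and (2) gives $\psi(R)\le R^2/\kappa$. If $\kappa<k^2$, the upper bound is trivial. Otherwise $R=\lceil(k^3\kappa)^{1/5}\rceil$ lies in $[k,d]$ and gives $\Lambda\le5(k^2/\kappa)^{3/5}$. $\square$

## D PROOF OF THEOREM 4.4

We first show that $s=\mathbb E[Wh_x(W)]$ vanishes when $x$ is centered. For average pooling, $w*x$ has mean zero. So $h_x(w)=\frac12\mathrm{Ave}|w*x|$ is even, and $s=0$.

For $k=d$, a cyclic shift of $w$ only shifts $w*x$. Hence $h_x$ is invariant under these shifts, and $s$ is a constant vector. Also $h_x(w+t\mathbf 1)=h_x(w)$ for all $t$, so $h_x(W)$ is independent of $\langle W,\mathbf 1\rangle$. Thus $\langle s,\mathbf 1\rangle=0$, and again $s=0$.

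The same holds for $y$. Proposition 4.5, proved in Appendix E, now gives
$$\mathbb E\,h_xh_y\ge\mathbb Eh_x\,\mathbb Eh_y\ge\frac2\pi\sqrt{\mathbb Eh_x^2\ \mathbb Eh_y^2}.$$

Suppose that equality holds. By the same proposition, $h_x(w)=|\langle w,v\rangle|$ for some $v\ne0$. For $w\perp v$ we get $h_x(w)=h_x(-w)=0$, so $w*x=0$. Every patch is therefore a multiple of $v$, say $x_{i+a}=f_iv_a$.

Taking $a=0$ shows that $v_0\ne0$ and that $x_{i+a}=(v_a/v_0)x_i$. Since $k\ge2$, the image $x$ is a real eigenvector of both unit shifts. The eigenvalues are $\pm1$, and they are not both $1$ because $x$ is centered. So $d$ is even and $x$ is a multiple of a sign pattern. The same is true of $y$.

By (3), such a pair has similarity $2/\pi$ exactly when its patches are orthogonal. For even $k$, this happens exactly when the patterns differ. For odd $k$ it never happens, since a sum of $k^2$ signs is nonzero. $\square$

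## E PROOF OF PROPOSITION 4.5

Let $\tilde h,\tilde g$ be the convolutions of $h,g$ with a centered Gaussian density of small variance. They are smooth and convex, and their derivatives of every positive order are bounded. The gradient of $\tilde g$ takes values in $L$.

Let $W'$ be an independent copy of $W$. Put $W_t=tW+\sqrt{1-t^2}\,W'$ and $\Gamma(t)=\mathbb E\,\tilde h(W)\tilde g(W_t)$. For $0\le t<1$, Gaussian integration by parts gives
$$\Gamma'(t)=\mathbb E\langle\nabla\tilde h(W),\nabla\tilde g(W_t)\rangle,\qquad\Gamma''(t)=\mathbb E\operatorname{tr}\big[\nabla^2\tilde h(W)\,\nabla^2\tilde g(W_t)\big].$$
By Taylor's formula,
$$\mathrm{Cov}(\tilde h,\tilde g)-\langle\mathbb E[W\tilde h],\mathbb E[W\tilde g]\rangle=\int_0^1(1-t)\Gamma''(t)\,dt.\tag{11}$$
Both Hessians are positive semidefinite, so $\Gamma''\ge0$.

For a unit vector $v$, the derivative $\partial_v\tilde g$ takes values in an interval of length at most $\operatorname{diam}L$. Let $a$ be the midpoint of that interval. Integrating by parts in $W'$,
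$$\mathbb E[\partial_v^2\tilde g(W_t)\mid W]=\frac{\mathbb E[\langle W',v\rangle(\partial_v\tilde g(W_t)-a)\mid W]}{\sqrt{1-t^2}}\le\frac{\operatorname{diam}L}{\sqrt{2\pi(1-t^2)}}.$$
This bounds the largest eigenvalue of $\mathbb E[\nabla^2\tilde g(W_t)\mid W]$. Therefore
$$\Gamma''(t)\le\frac{\operatorname{diam}L}{\sqrt{2\pi(1-t^2)}}\,\mathbb E\,\Delta\tilde h(W).$$

Insert this in (11) and use $\int_0^1(1-t)(1-t^2)^{-1/2}dt=\pi/2-1$. Then let the smoothing variance tend to zero. The functions $\tilde h,\tilde g$ converge uniformly to $h,g$, and
$$\mathbb E\,\Delta\tilde h=\mathbb E[(\|W\|^2-n)\tilde h]\longrightarrow\mathbb E[(\|W\|^2-n)h]=\mathbb Eh.$$
The last identity follows by differentiating $\mathbb Eh(\lambda W)=\lambda\,\mathbb Eh(W)$ at $\lambda=1$. This proves both covariance bounds.

Finally, choose $v_1,v_2\in K$ with $\|v_1-v_2\|=\operatorname{diam}K$. Then
$$\mathbb Eh\ge\mathbb E\max\{\langle W,v_1\rangle,\langle W,v_2\rangle\}=\operatorname{diam}K/\sqrt{2\pi},$$
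with equality only if $K=[v_1,v_2]$. When $s_K=0$, the covariance bound with $L=K$ therefore gives $\mathrm{Var}(h)\le(\pi/2-1)(\mathbb Eh)^2$. Equality forces $K$ to be a segment, possibly a point, and its midpoint is $s_K=0$. $\square$
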